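# A Short Proof of Continuity for Conditional Value-at-Risk with Mixed-Integer Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the continuity theorem of Schultz and Tiedemann for Conditional Value-at-Risk in two-stage stochastic mixed-integer linear programs. The assumptions are rational recourse matrices, complete recourse, and dual feasibility. The distribution of the right-hand side is either fixed with finite mean or varies weakly under a uniform bound on a moment of order $p>1$. The objective is then jointly lower semicontinuous in the probability level, the first-stage decision, and the distribution. It is continuous wherever the discontinuities of the recourse function have probability zero. The proof writes the objective as an integral of truncated excess probabilities and applies the portmanteau theorem under the integral sign. All required properties of the mixed-integer value function are derived from one rounding identity.

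**Key words.** Stochastic integer programming – conditional value-at-risk – value function – weak convergence – stability

*Mathematics Subject Classification:* 90C15, 90C11, 90C31

## 1. Introduction

The probability distribution in a stochastic program is usually estimated, and it is often discretized before the program is solved. One therefore wants the objective to depend continuously on the decision and the distribution together. With integer recourse this is not obvious, because the costs themselves have jumps.

For the Conditional Value-at-Risk (CVaR), the question was settled by Schultz and Tiedemann [14, Propositions 4.10 and 4.11]. They assume rational second-stage data, complete recourse, and dual feasibility. For a fixed distribution with finite mean, they show that the objective is lower semicontinuous in the probability level and the decision, and continuous where the jumps have probability zero. Under a uniform bound on a moment of order $p>1$, this continuity is joint with the distribution. Stability of optimal values and solutions follows.

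Their proof treats CVaR as the optimal value of a minimization over a threshold. The expected excess over the threshold is rewritten as the expected recourse of an enlarged mixed-integer program, to which the continuity results of [12] apply. The minimizing thresholds are then bounded by means of Prohorov's theorem, and a lemma on parametric optimization completes the argument.

The closest later work known to us is by Claus, Krätschmer, and Schultz [5], who give one proof for many risk measures and recourse models. They establish continuity in a $\psi$-weak topology and then restrict to sets of measures on which that topology agrees with the weak one. Their approach builds on [7], where a Skorohod representation links $\psi$-weak convergence to norm convergence of random variables. Their main theorem keeps the risk measure, and hence the probability level, fixed, and does not address lower semicontinuity when the jumps have positive probability. Both [14] and [5] import the structure theory of mixed-integer value functions from [1, 4].

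The proof below needs no auxiliary program, no bounds on quantiles, no second topology, and no Skorohod representation. Nor does it use the results of [1, 4, 12]. It rests on the fact that CVaR is an integral of a nondecreasing function of the excess probabilities. These are probabilities of open sets, so the portmanteau theorem and Fatou's lemma give lower semicontinuity in all three arguments at once. Passing to the closures of the same sets gives continuity. We recover the theorem of [14] in full. In addition, the second-stage costs need not be rational, and lower semicontinuity also holds jointly with the distribution under the moment bound.

The individual ideas have precedents. The integral formula is the known Choquet, or distortion, representation of CVaR, cf. [6]. Convergence of distortion functionals is studied in general in [15]. Integrating over level sets is a classical device in the theory of weak convergence [2]. Excess probabilities under mixed-integer recourse were analyzed in [13], and the product measures $\delta_x\otimes\mu$ are used as in [5]. Splitting variables into integer and fractional parts is familiar from proofs of Meyer's theorem, cf. [8, 9], and our rounding identity is a crude relative of Blair's formula for the value function [3]. What we contribute is the short and complete proof obtained by combining them.

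Section 2 proves the integral formula, and Section 3 sets up the model. Section 4 contains the proof of the theorem and its consequence for stability.

## 2. Conditional Value-at-Risk as an Integral

Let $Y$ be an integrable real random variable, and write $a^+:=\max\{a,0\}$. As in [14, (12)], we define CVaR at level $\alpha\in(0,1)$ by the formula of Rockafellar and Uryasev [11],

$$
\mathrm{CVaR}_\alpha(Y):=\min_{\eta\in\mathbb R}\Big\{\eta+\frac{1}{1-\alpha}\,\mathbb E\,(Y-\eta)^+\Big\}. \tag{1}
$$

We also put $\mathrm{CVaR}_0(Y):=\mathbb E\,Y$, so that the mean needs no separate treatment.

**Proposition 2.1.** *Let $S(\tau):=\mathbb P(Y>\tau)$. The minimum in (1) is attained, and for all $\alpha\in[0,1)$,*

$$
\mathrm{CVaR}_\alpha(Y)=\int_{\mathbb R}\Big(\min\Big\{1,\frac{S(\tau)}{1-\alpha}\Big\}-\mathbf 1_{\{\tau<0\}}\Big)\,d\tau. \tag{2}
$$

*Proof.* For $\alpha=0$ this is the usual tail formula for the mean. Let $\alpha>0$. Since $\mathbb E(Y-\eta)^+=\int_\eta^\infty S(\tau)\,d\tau$, the expression in braces in (1) equals

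$$
\int_{\mathbb R}\big(g_\eta(\tau)-\mathbf 1_{\{\tau<0\}}\big)\,d\tau,
\qquad
g_\eta(\tau):=\begin{cases}1,&\tau<\eta,\\ S(\tau)/(1-\alpha),&\tau\ge\eta.\end{cases}
$$

We have $g_\eta\ge\min\{1,S/(1-\alpha)\}$ for every $\eta$. Equality holds everywhere for $\eta=\min\{\tau:S(\tau)\le1-\alpha\}$. $\square$

The function $\min\{1,S/(1-\alpha)\}$ is the survival function of the $\alpha$-tail distribution of $Y$. Thus (2) also agrees with the description of CVaR as the mean of that distribution.

## 3. The Two-Stage Model with CVaR

A decision $x\in\mathbb R^m$ is taken before a random vector $h\in\mathbb R^s$ is observed. Its total cost is

$$
Z(x,h):=c^\top x+\Phi(h-Tx),
$$

where

$$
\Phi(t):=\inf\{q^\top y+q'^\top y' : Wy+W'y'=t,\ y\in\mathbb Z_+^{\bar m},\ y'\in\mathbb R_+^{m'}\}. \tag{3}
$$

Attainment of the infimum will play no role. The vectors $c,q,q'$ and the matrix $T$ are real. Our assumptions are the following.

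- **(A1)** The matrices $W$ and $W'$ are rational.
- **(A2)** Complete recourse: $W(\mathbb Z_+^{\bar m})+W'(\mathbb R_+^{m'})=\mathbb R^s$.
- **(A3)** Dual feasibility: there is $u\in\mathbb R^s$ with $W^\top u\le q$ and $W'^\top u\le q'$.

Let $\mathcal P(\mathbb R^s)$ be the set of Borel probability measures on $\mathbb R^s$, with the topology of weak convergence. This topology is metrizable [2], so we may argue with sequences. For $p>1$ and $C>0$ put

$$
\Delta_{p,C}:=\Big\{\mu\in\mathcal P(\mathbb R^s):\int\|h\|^p\,\mu(dh)\le C\Big\}.
$$

If the distribution $\mu$ of $h$ has a finite first moment, then $Z(x,\cdot)$ is measurable and $\mu$-integrable by Lemma 4.1 below. We may therefore define

$$
Q(\alpha,x,\mu):=\mathrm{CVaR}_\alpha\big(Z(x,\cdot)\big)\quad\text{under }\mu .
$$

The pure risk model minimizes $Q(\alpha,\cdot,\mu)$ over a nonempty closed set $X\subseteq\mathbb R^m$. The mean-risk model minimizes $Q(0,\cdot,\mu)+\rho\,Q(\alpha,\cdot,\mu)$ over $X$, where $\rho>0$.

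Finally, let $D$ be the set of discontinuity points of $\Phi$, which is a Borel set, and let

$$
M_d(x):=\{h\in\mathbb R^s : h-Tx\in D\}.
$$

## 4. Structure and Stability

We begin with the value function.

**Lemma 4.1.** *Assume (A1)–(A3). Then $\Phi$ is real-valued and lower semicontinuous, $D$ has Lebesgue measure zero, and there is a constant $\beta$ with $|\Phi(t)|\le\beta(1+\|t\|)$ for all $t\in\mathbb R^s$.*

*Proof.* By (A2) and (A3), $u^\top t\le\Phi(t)<\infty$. Let $N$ be a common denominator of the entries of $W$ and $W'$, and let $L:=N^{-1}\mathbb Z^s$. We claim that

$$
\Phi(t)=\min\{\Phi(\ell)+q'^\top v : \ell\in L,\ v\in[0,1]^{m'},\ \ell+W'v=t\}. \tag{4}
$$

Adding $(0,v)$ to a feasible point of (3) for $\ell$ gives a feasible point for $\ell+W'v$, which proves "$\le$". Conversely, let $(y,y')$ be feasible for $t$. Rounding componentwise, put $\ell:=Wy+W'\lfloor y'\rfloor\in L$ and $v:=y'-\lfloor y'\rfloor$. The cost of $(y,y')$ is at least $\Phi(\ell)+q'^\top v$, which proves "$\ge$". As $t$ ranges over a bounded set, only finitely many $\ell$ occur in (4). Hence the minimum is attained, and $\Phi$ is bounded on bounded sets.

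By (4), the level set $\{\Phi\le\tau\}$ is the union of the possibly empty polytopes

$$
P_{\ell,\tau}:=\{\ell+W'v : v\in[0,1]^{m'},\ \Phi(\ell)+q'^\top v\le\tau\},\qquad \ell\in L.
$$

Only finitely many of them meet any bounded set. So the level sets are closed, and $\Phi$ is lower semicontinuous.

At a point $t\in D$, upper semicontinuity must therefore fail. Thus there is a rational $\tau>\Phi(t)$ such that $t$ is not interior to $\{\Phi\le\tau\}$, and $t$ lies on the boundary of some $P_{\ell,\tau}$. There are countably many such boundaries, each of Lebesgue measure zero.

Finally, let $\beta\ge\|u\|$ be an upper bound for $\Phi$ on the unit ball, and let $k:=\lfloor\|t\|\rfloor+1$. Multiplying feasible points for $t/k$ by the integer $k$ gives

$$
-\beta\|t\|\le u^\top t\le\Phi(t)\le k\,\Phi(t/k)\le\beta(1+\|t\|). \qquad\square
$$

We now use the portmanteau theorem [2, Theorem 2.1]. For Borel probability measures on a Euclidean space, it states that each of the following is equivalent to weak convergence of $\nu_n$ to $\nu_0$:

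- $\int g\,d\nu_n\to\int g\,d\nu_0$ for all bounded uniformly continuous $g$;
- $\liminf_n\nu_n(A)\ge\nu_0(A)$ for all open $A$;
- $\limsup_n\nu_n(A)\le\nu_0(A)$ for all closed $A$.

**Lemma 4.2.** *Assume (A1)–(A3). Let $(x_n,\mu_n)\to(x_0,\mu_0)$ in $\mathbb R^m\times\mathcal P(\mathbb R^s)$, and put $S_n(\tau):=\mu_n(\{h:Z(x_n,h)>\tau\})$ for $n\ge0$. Then:*

*(i) $\liminf_n S_n(\tau)\ge S_0(\tau)$ for all $\tau\in\mathbb R$.*

*(ii) If $\mu_0(M_d(x_0))=0$, then $S_n(\tau)\to S_0(\tau)$ for all but countably many $\tau$.*

*Proof.* Let $\nu_n:=\delta_{x_n}\otimes\mu_n$, where $\delta_x$ is the unit mass at $x$. Then $S_n(\tau)=\nu_n(\{Z>\tau\})$. For bounded uniformly continuous $g$ we have $g(x_n,\cdot)\to g(x_0,\cdot)$ uniformly, so $\nu_n\to\nu_0$ weakly. The set $\{Z>\tau\}$ is open by Lemma 4.1, and (i) follows.

The closure of $\{Z>\tau\}$ is contained in $\{Z\ge\tau\}\cup\{(x,h):h-Tx\in D\}$. Under the hypothesis of (ii), the second set is $\nu_0$-null. Hence

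$$
\limsup_n S_n(\tau)\le S_0(\tau)+\nu_0(\{Z=\tau\}),
$$

and the last term vanishes for all but countably many $\tau$. $\square$

The main result is obtained by integrating over $\tau$.

**Proposition 4.3.** *Assume (A1)–(A3). Let $\Delta$ either consist of a single measure with finite first moment, or equal $\Delta_{p,C}$ for some $p>1$ and $C>0$. Then:*

*(i) $Q$ is real-valued and lower semicontinuous on $[0,1)\times\mathbb R^m\times\Delta$.*

*(ii) On this set, $Q$ is continuous at every $(\alpha,x,\mu)$ with $\mu(M_d(x))=0$.*

*(iii) If $\mu$ has a density, then $\mu(M_d(x))=0$ for all $x\in\mathbb R^m$.*

*Proof.* Let $(\alpha_n,x_n,\mu_n)\to(\alpha_0,x_0,\mu_0)$ in $[0,1)\times\mathbb R^m\times\Delta$. By (2), for all $n\ge0$,

$$
Q(\alpha_n,x_n,\mu_n)=\int_{\mathbb R}I_n(\tau)\,d\tau,
\qquad
I_n(\tau):=\min\Big\{1,\frac{S_n(\tau)}{1-\alpha_n}\Big\}-\mathbf 1_{\{\tau<0\}}.
$$

We first find an integrable majorant. Put $\bar\alpha:=\sup_{n\ge0}\alpha_n<1$. By Lemma 4.1 there is $\kappa>0$ with $|Z(x_n,h)|\le\kappa(1+\|h\|)$ for all $n$ and $h$. For $\tau\ge0$ we have $0\le I_n(\tau)\le S_n(\tau)/(1-\bar\alpha)$. For $\tau<0$ we have $0\le-I_n(\tau)\le1-S_n(\tau)$. In both cases,

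$$
|I_n(\tau)|\le\frac{1}{1-\bar\alpha}\,\sup_{\mu\in\Delta}\mu\big(\{h:\kappa(1+\|h\|)\ge|\tau|\}\big).
$$

If $\Delta=\{\mu\}$, the supremum has integral $2\kappa\int(1+\|h\|)\,\mu(dh)<\infty$ over $\tau\in\mathbb R$. If $\Delta=\Delta_{p,C}$, it is at most $1$, and by Markov's inequality at most $C(|\tau|/\kappa-1)^{-p}$ for $|\tau|>\kappa$. Since $p>1$, it is again integrable.

Lemma 4.2(i) gives $\liminf_n I_n\ge I_0$, and Fatou's lemma proves (i). If $\mu_0(M_d(x_0))=0$, then Lemma 4.2(ii) gives $I_n\to I_0$ almost everywhere, and dominated convergence proves (ii). Assertion (iii) holds because $M_d(x)=Tx+D$ is Lebesgue-null by Lemma 4.1. $\square$

The case of a single measure contains Proposition 4.10 of [14], and the case $\Delta=\Delta_{p,C}$ contains Proposition 4.11.

For completeness we also derive the stability statement [14, Proposition 4.12]. This step is the standard compactness argument, cf. [10]. Fix $\alpha\in(0,1)$, and let $F(x,\nu)$ denote either $Q(\alpha,x,\nu)$ or $Q(0,x,\nu)+\rho\,Q(\alpha,x,\nu)$ with $\rho>0$. For an open set $V\subseteq\mathbb R^m$ put

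$$
\varphi_V(\nu):=\inf_{x\in X\cap\operatorname{cl}V}F(x,\nu),
\qquad
\psi_V(\nu):=\{x\in X\cap\operatorname{cl}V : F(x,\nu)=\varphi_V(\nu)\}.
$$

Following Robinson [10], we call $\psi_V(\nu)$ a complete local minimizing (CLM) set with respect to $V$ if $\emptyset\ne\psi_V(\nu)\subseteq V$.

**Proposition 4.4.** *Assume (A1)–(A3), and let $\mu\in\Delta_{p,C}$ satisfy $\mu(M_d(x))=0$ for all $x\in X$. Let $V$ be bounded and open, and let $\psi_V(\mu)$ be a CLM set with respect to $V$. Then, relative to $\Delta_{p,C}$:*

*(i) $\varphi_V$ is continuous at $\mu$.*

*(ii) $\psi_V$ is Berge upper semicontinuous at $\mu$, that is, every open set $\mathcal O\supseteq\psi_V(\mu)$ contains $\psi_V(\nu)$ for all $\nu$ near $\mu$.*

*(iii) $\psi_V(\nu)$ is a CLM set with respect to $V$, and hence a nonempty set of local minimizers, for all $\nu$ near $\mu$.*

*Proof.* The set $K:=X\cap\operatorname{cl}V$ is nonempty and compact. By Proposition 4.3(i), $\psi_V(\nu)\ne\emptyset$ for all $\nu\in\Delta_{p,C}$.

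Let $\mu_n\to\mu$ in $\Delta_{p,C}$ and $x_n\in\psi_V(\mu_n)$. Every subsequence has a further subsequence along which $x_n$ converges to some $\bar x\in K$. Along it, Proposition 4.3(ii) gives

$$
F(\bar x,\mu)=\lim F(x_n,\mu_n)\le\lim F(x,\mu_n)=F(x,\mu)\qquad\text{for all }x\in K.
$$

So $\bar x\in\psi_V(\mu)$, and $\varphi_V(\mu_n)\to\varphi_V(\mu)$ along this subsequence. This proves (i). If (ii) failed for some $\mathcal O$, we could choose $\mu_n$ and $x_n$ with $x_n\notin\mathcal O$ for all $n$. Then $\bar x\notin\mathcal O$, contradicting $\bar x\in\psi_V(\mu)$. Taking $\mathcal O=V$ in (ii) gives (iii). $\square$
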